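\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\LP}{LP}
\DeclareMathOperator{\IP}{IP}

\title{Additive proximity and flatness bounds\\ for linear integer optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Celaya, Kuhlmann, Paat, and Weismantel bounded the proximity of an integer program in $n$ variables, and the facet width of a lattice-free polyhedron, by $\frac{4n+2}{9}$ times a subdeterminant of the constraint matrix. We prove bounds in which the dimension no longer multiplies the subdeterminant.
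\begin{itemize}
\item Proximity is at most $\Delta_{n-1}+O(n\log^4(2n\Delta_n))\cdot\chi$, where $\Delta_k$ is the largest absolute $k\times k$ minor and $\chi$ is the largest absolute entry of the inverse of a basis. This holds for all real right hand sides and is then tight up to the logarithmic factor. It gives the dimension-free bound $(1+\varepsilon)\Delta_{n-1}$ whenever all non-zero $n\times n$ minors exceed $\operatorname{poly}(n)/\varepsilon$ in absolute value.
\item For integral right hand sides, the facet width is at most $\max\{\Delta_n-2,\,O(n\log^2(2n))\}$. This is exactly optimal whenever the first term is the larger one.
\end{itemize}
\end{abstract}

\section{Introduction.}

Let $A$ be an integral $m\times n$ matrix of rank $n$, and let $\Delta_k(A)$ be the maximum absolute value of a $k\times k$ minor of $A$, with $\Delta_0(A)=1$. For $b\in\R^m$ and $c\in\R^n$, write
\begin{align*}
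\cP(A,b)&:=\{x\in\R^n: Ax\le b\},\\
\LP(A,b,c)&:=\max\{c^\top x: x\in\cP(A,b)\},\\
\IP(A,b,c)&:=\max\{c^\top x: x\in\cP(A,b)\cap\Z^n\}.
\end{align*}
Cook, Gerards, Schrijver, and Tardos \cite{CGST} showed that if both programs have optimal solutions, then each optimal solution of the first is within $\ell_\infty$-distance $n\cdot\Delta_{n-1}(A)$ of an optimal solution of the second. For integral $b$, Celaya, Kuhlmann, Paat, and Weismantel lowered the constant.

\begin{theorem}[Theorem 2 in \cite{CKPW}]\label{thm:old}
Let $n\ge2$, $b\in\Z^m$, and $c\in\mathbb{Q}^n$, and assume that $\IP(A,b,c)$ is feasible. For each optimal vertex $x^*$ of $\LP(A,b,c)$, some optimal solution $z^*$ of $\IP(A,b,c)$ satisfies
\[
\|x^*-z^*\|_\infty<\frac{4n+2}{9}\cdot\Delta_{n-1}(A).
\]
\end{theorem}

This is the general bound quoted in the recent papers \cite{AAJO,KX}. Paat, Weismantel, and Weltge \cite{PWW} conjectured that no dependence on $n$ is needed. Bounds that are linear in the subdeterminant and free of $n$ are known for corner polyhedra \cite{ACHW}, for matrices whose $n\times n$ minors lie in $\{0,\pm k,\pm2k\}$ \cite{CKPW,NSZ,VC}, and for standard form programs with at most two equations \cite{KX}. Aliev, Averkov, Jones, and Oertel \cite{AAJO} obtained an asymptotically tight bound for standard form programs in terms of another parameter, the Euclidean norm of the vector of all maximal minors.

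We show that the factor $n$ belongs with a condition number of the linear program, rather than with $\Delta_{n-1}(A)$. Call an invertible $n\times n$ submatrix $B$ of $A$ a \emph{basis}, and set
\[
\chi(A):=\max_{B,i,j}|(B^{-1})_{ij}|,\qquad \delta(A):=\min_B|\det B|,
\]
where $B$ ranges over all bases. The number $\chi(A)$ is closely related to the fractional circuit imbalance; see \cite{ENV}. Cramer's rule gives $\chi(A)\le\Delta_{n-1}(A)/\delta(A)$. We also abbreviate
\[
\ell(A):=\min\bigl\{\log^2(2n\Delta_n(A)),\ n\log(2n)\bigr\}.
\]
Logarithms have base 2, and $C$ denotes a sufficiently large absolute constant.

\begin{theorem}\label{thm:prox}
Let $b\in\R^m$ and $c\in\R^n$, and assume that $\IP(A,b,c)$ has an optimal solution. For each optimal solution $x^*$ of $\LP(A,b,c)$, some optimal solution $z^*$ of $\IP(A,b,c)$ satisfies
\[
\|x^*-z^*\|_\infty\le\Delta_{n-1}(A)+C\,n\,\ell(A)^2\cdot\chi(A).
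\]
\end{theorem}

Here $b$ need not be integral and $x^*$ need not be a vertex. In this generality both terms are necessary: for every $n\ge2$ and every value of $\Delta_{n-1}(A)$, the distance can be arbitrarily close to $\Delta_{n-1}(A)+(n-1)\chi(A)$. Substituting the above estimate for $\chi(A)$ gives the following consequence.

\begin{corollary}\label{cor:generic}
Let $\varepsilon>0$. If $\delta(A)\ge Cn\,\ell(A)^2/\varepsilon$, then in Theorem~\ref{thm:prox} we have
\[
\|x^*-z^*\|_\infty\le(1+\varepsilon)\cdot\Delta_{n-1}(A).
\]
\end{corollary}

The factor $1+\varepsilon$ cannot be replaced by a constant below $1$, even for integral $b$. The hypothesis holds if $\delta(A)\ge Cn^3\log^2(2n)/\varepsilon$. For fixed $m$, $n$, and $\varepsilon$, it therefore fails only for matrices on finitely many hypersurfaces. All other matrices obey the conjectured dimension-free bound for every $b$ and $c$.

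Our second result concerns flatness. A polyhedron is \emph{lattice-free} if it contains no integer point. The width of a set $\cP$ in direction $u$ is
\[
w^u(\cP):=\sup_{x\in\cP}u^\top x-\inf_{x\in\cP}u^\top x.
\]
The \emph{facet width} of $\cP(A,b)$ is its least width in the direction of a row of $A$. For lattice-free polyhedra with integral $b$, Celaya et al.\ \cite[Theorem 4]{CKPW} proved that the facet width is less than $\frac{4n+2}{9}\Delta_n(A)-1$. Earlier bounds involved the least common multiple of the minors \cite{GV}, or were limited to simplices and certain pyramids \cite{HKW}. The bound $\Delta_n(A)-2$ is known if the $n\times n$ minors lie in $\{0,\pm k,\pm2k\}$ \cite{CKPW,NSZ}. We prove it for every matrix whose largest minor is slightly larger than the dimension.

\begin{theorem}\label{thm:flat}
Assume that $A$ has no zero row, that $b\in\Z^m$, and that $\cP(A,b)$ is non-empty and lattice-free. Then some row $a$ of $A$ satisfies
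\[
w^a(\cP(A,b))\le\max\bigl\{\Delta_n(A)-2,\ Cn\log^2(2n)\bigr\}.
\]
\end{theorem}

The value $\Delta_n(A)-2$ is attained in every dimension. Thus, Theorem~\ref{thm:flat} determines the largest possible facet width whenever $\Delta_n(A)\ge Cn\log^2(2n)+2$.

As in \cite{CKPW}, we derive the proximity bound from a statement about arbitrary linear forms. The first parameter below was introduced there.

\begin{definition}
For $\alpha\in\R^n$, let
\[
\Delta^\alpha(A):=\max_M\left|\det\begin{pmatrix}\alpha^\top\\ M\end{pmatrix}\right|
\qquad\text{and}\qquad
\chi^\alpha(A):=\max_B\|\alpha^\top B^{-1}\|_\infty,
\]
where $M$ ranges over the $(n-1)\times n$ submatrices of $A$, and $B$ over the bases.
\end{definition}

\begin{theorem}\label{thm:forms}
Under the assumptions of Theorem~\ref{thm:prox}, some optimal solution $z^*$ of $\IP(A,b,c)$ satisfies
\[
|\alpha^\top(x^*-z^*)|\le\Delta^\alpha(A)+C\,n\,\ell(A)^2\cdot\chi^\alpha(A)\qquad\text{for all }\alpha\in\R^n.
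\]
\end{theorem}

The corresponding bound in \cite[Theorem 5]{CKPW} is $\frac{4n+2}{9}\Delta^\alpha(A)$.

We use the circuit decompositions of \cite{CGST} and the spindles of \cite{CKPW}, and argue by induction on the dimension. If the spindle between $z^*$ and $x^*$ is narrow in the direction of some row, then we pass to the kernel of that row at a cost proportional to $\chi^\alpha(A)$. If it is wide in the direction of every row, then a covering lemma (Section~\ref{sec:cover}) supplies an integer direction in which it is very thin. Restricting to the orthogonal hyperplane makes all determinants much smaller. The exact leading constant comes from Lemma~\ref{lem:slice}: if $\alpha^\top x$ increases steeply away from an integer hyperplane, then the optimum on that hyperplane is integral. Sections~\ref{sec:spindle} and~\ref{sec:proxproof} carry this out. Section~\ref{sec:flatproof} applies the same two lemmas to flatness, and Section~\ref{sec:lower} contains the lower bounds.

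\begin{remark}
Theorem~\ref{thm:prox} is stronger than Theorem~\ref{thm:old} as soon as $\chi(A)\le\Delta_{n-1}(A)/(20C\ell(A)^2)$, and the gain grows to a factor of order $n$ as $\chi(A)/\Delta_{n-1}(A)$ decreases. It does not improve Theorem~\ref{thm:old} when $\chi(A)$ is comparable to $\Delta_{n-1}(A)$. Theorem~\ref{thm:flat} involves no additional parameter, and it improves the flatness bound of \cite{CKPW} whenever $\Delta_n(A)$ exceeds a constant multiple of $\log^2(2n)$.\hfill$\diamond$
\end{remark}

\section{Basic Definitions and Notation.}\label{sec:notation}

The rows of $A$ are $a_1^\top,\dots,a_m^\top$, and $A_I$ consists of the rows indexed by $I$. Absolute values and roundings of vectors are taken entrywise. None of the parameters $\Delta_n$, $\Delta^\alpha$, $\chi^\alpha$ changes if we negate rows, repeat rows, or delete zero rows. Put
\[
\cK(A):=\{v\in\R^n:|Av|\le\one\},\qquad
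\|u\|_A:=\max_{v\in\cK(A)}u^\top v=\min\{\|\mu\|_1:A^\top\mu=u\}.
\]
The last equality is linear programming duality. Every row has $\|a_i\|_A\le1$.

A \emph{flat} is a subspace $\ker A_I$, where $\ker A_\emptyset=\R^n$. A \emph{circuit} is a primitive integer vector that spans a one-dimensional flat. The columns of the inverses of the bases are exactly the vectors $g/(a_i^\top g)$, where $g$ is a circuit and $a_i^\top g\ne0$. Hence
\begin{equation}\label{eq:chi}
\chi^\alpha(A)=\max\bigl\{|\alpha^\top g|/|a_i^\top g|:\ g\text{ is a circuit and }a_i^\top g\neq0\bigr\}.
\end{equation}

For $x\in\R^n$, let $\cC(x)$ be the cone of all $v$ such that each $a_i^\top v$ is zero or has the same sign as $a_i^\top x$. This cone is pointed, its extreme rays are spanned by circuits, and its linear span is the smallest flat containing $x$. The \emph{spindle} and the \emph{rounded spindle} of $x$ are the polytopes
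\[
\cS(x):=\{v\in\cC(x):|Av|\le|Ax|\},\qquad
\widehat{\cS}(x):=\{v\in\cC(x):|Av|\le\lceil|Ax|\rceil\}.
\]
The spindle is symmetric about $x/2$. If $x$ is written as a sum of vectors from $\cC(x)$, then every subsum lies in $\cS(x)$. If $v\in\widehat{\cS}(x)$, then $\cS(v)\subseteq\widehat{\cS}(v)\subseteq\widehat{\cS}(x)$.

Let $V\ne\{0\}$ be a rational subspace, and let the columns of $H$ form a basis of the lattice $V\cap\Z^n$. We use $H$ to identify $V$ with $\R^{\dim V}$ and $V\cap\Z^n$ with $\Z^{\dim V}$. The \emph{restriction} $A|_V:=AH$ is an integral matrix of full column rank. A linear form $\alpha$ restricts to $H^\top\alpha$, which we continue to call $\alpha$. We write $\Delta(\cdot)$ for the largest absolute maximal minor, so $\Delta(A)=\Delta_n(A)$. The parameters $\Delta$, $\Delta^\alpha$, $\chi^\alpha$ of $A|_V$ do not depend on the choice of $H$.

\section{Dimension Reduction and Integer Slices.}

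The first lemma measures how much determinants shrink under restriction. The monotonicity in part (b) is essentially the dimension reduction of \cite[Lemma 1]{CKPW}.

\begin{lemma}\label{lem:restrict}
Let $\alpha\in\R^n$ and $u\in\Z^n\setminus\{0\}$.
\begin{enumerate}
\item[(a)] If $n\ge2$, then $\Delta(A|_{u^\perp})\le\|u\|_A\,\Delta(A)$ and $\Delta^\alpha(A|_{u^\perp})\le\|u\|_A\,\Delta^\alpha(A)$.
\item[(b)] Restriction to a flat $F\neq\{0\}$ increases none of $\Delta$, $\Delta^\alpha$, $\chi^\alpha$. If $F\subseteq u^\perp$, then moreover $\Delta^\alpha(A|_F)\le\|u\|_A\,\Delta^\alpha(A)$.
\item[(c)] Every circuit $g$ satisfies $|\alpha^\top g|\le\Delta^\alpha(A)$. If $u^\top g=0$, then $|\alpha^\top g|\le\|u\|_A\,\Delta^\alpha(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume that $u$ is primitive. Let $H$ be a basis of $u^\perp\cap\Z^n$, and choose $h\in\Z^n$ with $u^\top h=1$. Then $(h\ H)$ is unimodular. Write $u=A^\top\mu$ with $\|\mu\|_1=\|u\|_A$. For every real $(n-1)\times n$ matrix $M$,
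\[
|\det(MH)|=\left|\det\begin{pmatrix}u^\top\\ M\end{pmatrix}\right|
\le\sum_{i=1}^m|\mu_i|\cdot\left|\det\begin{pmatrix}a_i^\top\\ M\end{pmatrix}\right|.
\]
Now let $M$ consist of $n-1$ rows of $A$, or of $\alpha^\top$ and $n-2$ rows of $A$.

(b) We reach $F$ by repeatedly restricting to the kernel of a non-zero row of the current matrix. By (a), this increases neither $\Delta$ nor $\Delta^\alpha$. The circuits of $A|_F$ are circuits of $A$, so \eqref{eq:chi} gives the claim for $\chi^\alpha$. If $F\subseteq u^\perp$, then $F$ is also a flat of $A|_{u^\perp}$, and we apply (a) to $u$ first.

(c) Apply (b) to $F=\R g$, for which $\Delta^\alpha(A|_F)=|\alpha^\top g|$.
\end{proof}

The next lemma moves a point into a flat orthogonal to a given direction.

\begin{lemma}\label{lem:remove}
Let $x\in\R^n$ and $u\in\Z^n\setminus\{0\}$. There is a decomposition $x=x'+\sum_j\lambda_jg_j$ such that $x'\in\cS(x)$ lies in a flat contained in $u^\perp$, each $g_j$ is a circuit with $u^\top g_j\ne0$, each $\lambda_j$ is positive, and
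\begin{equation}\label{eq:variation}
\sum_j\lambda_j|r^\top g_j|\le w^r(\cS(x))\qquad\text{for all }r\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
Start with $x'=x$. As long as $\cC(x')$ contains a circuit $g$ with $u^\top g\ne0$, subtract from $x'$ the largest multiple of $g$ that keeps it in that cone. Each step makes a further row vanish on $x'$, so the process ends. At the end, the flat spanned by $\cC(x')$ is contained in $u^\perp$.

All summands lie in $\cC(x)$. Thus $\cS(x)$ contains $x'$, the sum $p$ of the terms $\lambda_jg_j$ with $r^\top g_j>0$, and the sum $q$ of those with $r^\top g_j<0$. The left hand side of \eqref{eq:variation} equals $r^\top(p-q)$.
\end{proof}

The following lemma is responsible for the sharp leading terms in both of our bounds. Like the theorem of Veselov and Chirkov on bimodular matrices \cite{VC}, it finds an integer point on an edge of a polytope.

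\begin{lemma}\label{lem:slice}
Let $\cP=\cP(A,b)$ be a polytope with $b\in\Z^m$. Let $\alpha\in\R^n$, $u\in\Z^n\setminus\{0\}$, and $k\in\Z$, and assume that $\cP$ meets the hyperplane $u^\top x=k$. Then there is a point $v\in\cP$ on this hyperplane such that
\[
\alpha^\top p\le\alpha^\top v+\theta\,\Delta^\alpha(A)\cdot|u^\top p-k|\qquad\text{for all }p\in\cP,
\]
where $\theta=1$ if $v\in\Z^n$, and $\theta=\frac12$ otherwise.
\end{lemma}

\begin{proof}
Maximize $\alpha^\top x$ over $\cP\cap\{u^\top x=k\}$, viewed as a linear program on the hyperplane. An optimal basis of this program gives a set $I$ of $n-1$ rows and an optimal vertex $v$ such that $M:=\binom{u^\top}{A_I}$ is invertible, $A_Iv=b_I$, and $\alpha=\pi_0u+A_I^\top\pi$ with $\pi\ge0$. For $p\in\cP$,
\[
\alpha^\top(p-v)=\pi_0(u^\top p-k)+\pi^\top(A_Ip-b_I)\le|\pi_0|\cdot|u^\top p-k|.
\]
By Cramer's rule, $|\pi_0|\le\Delta^\alpha(A)/|\det M|$. Both $M$ and $Mv$ are integral. Hence $|\det M|\ge1$, and $|\det M|\ge2$ if $v\notin\Z^n$.
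\end{proof}

\section{A Covering Lemma.}\label{sec:cover}

We use three published results. In them, $C_0$ is an absolute constant.
\begin{enumerate}
\item[(R1)] Up to sign, $A$ has at most $\frac12(n^2+n)\Delta(A)^2$ distinct non-zero rows \cite{LPSX}.
\item[(R2)] If all square submatrices of $M\in\R^{m\times n}$ have determinant in $[-1,1]$, then for every $p\in\R^n$ there is a $z\in\Z^n$ with $\|M(p-z)\|_\infty\le C_0\sqrt{\log(2m)\log(2n)}$. This combines the bound of Jiang and Reis \cite{JR} on hereditary discrepancy with the rounding theorem of Lov\'asz, Spencer, and Vesztergombi \cite{LSV}.
\item[(R3)] If $\cB\subseteq\R^n$ is an origin-symmetric convex body and $\max_{v\in\cB}u^\top v\ge C_0n\log(2n)$ for all $u\in\Z^n\setminus\{0\}$, then $\cB+\Z^n=\R^n$ \cite{Ban}.
\end{enumerate}

For bodies that contain a moderate multiple of $\cK(A)$, the factor $n\log(2n)$ in (R3) can be made polylogarithmic. The proof applies discrepancy to $A$ normalized by a basis of maximal determinant, an idea that is also used algorithmically, for instance in \cite{CGMP}. This is followed by a Fourier argument in the style of Bogolyubov's lemma; see \cite[Chapter 4]{TV}.

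\begin{lemma}\label{lem:cover}
Let $C_1:=8C_0+4$ and $W\ge C_1\ell(A)$. Let $\cB\supseteq W\cK(A)$ be an origin-symmetric convex body that has a lattice-free translate. Then there is a primitive vector $u\in\Z^n$ with $\max_{v\in\cB}u^\top v<W$.
\end{lemma}

\begin{proof}
Suppose that there is no such $u$, so that $\max_{v\in\cB}u^\top v\ge W$ for all $u\in\Z^n\setminus\{0\}$. We show that $\cB+\Z^n=\R^n$, which contradicts the existence of a lattice-free translate. Write $\Delta=\Delta(A)$ and $\lambda=\log(2n\Delta)\ge1$. By (R3), we may assume that $\ell(A)=\lambda^2$. By (R1), we may assume that $m\le n^2\Delta^2$.

Let $B$ be a basis with $|\det B|=\Delta$. The matrix $AB^{-1}$ contains the identity matrix, so each of its non-zero minors equals an $n\times n$ minor up to sign. All of its minors therefore lie in $[-1,1]$, and (R2) gives
\begin{equation}\label{eq:net}
B^{-1}\Z^n+2C_0\lambda\,\cK(A)=\R^n.
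\end{equation}

Put $\cB_0:=\cB/W\supseteq\cK(A)$. Let $X_t$ be the image of $t\cB_0$ in the torus $\R^n/\Z^n$, and let $|X_t|$ be its normalized measure. The lattice $\Z^n$ has index $\Delta$ in $B^{-1}\Z^n$. Hence \eqref{eq:net} implies $|X_t|\ge1/\Delta$ for $t\ge2C_0\lambda$. Since $(3/2)^{2\lambda}>\Delta$, the measure cannot grow by a factor of more than $3/2$ in each of $\lfloor2\lambda\rfloor+1$ consecutive steps of length $1/2$. So there is a $t$ with
\[
2C_0\lambda\le t\le(2C_0+1)\lambda\qquad\text{and}\qquad|X_{t+1/2}|\le\tfrac32|X_t|.
\]
Let $f$ be the indicator function of $X_t$ divided by $|X_t|$.

Fix $u\in\Z^n\setminus\{0\}$. By assumption, there is a $v\in\frac12\cB_0$ with $u^\top v=\frac12$. Translating $f$ by $v$ changes the sign of the Fourier coefficient $\hat f(u)$. Both $X_t$ and $X_t+v$ lie in $X_{t+1/2}$, so their symmetric difference has measure at most $2(|X_{t+1/2}|-|X_t|)\le|X_t|$. Consequently,
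\[
2|\hat f(u)|\le\|f-f(\cdot-v)\|_1\le1.
\]
Also $\hat f(0)=1$, and Parseval's identity gives $\sum_u|\hat f(u)|^2=1/|X_t|\le\Delta$.

Let $k:=\lceil\lambda\rceil+2\le4\lambda$. The $k$-fold convolution of $f$ is continuous, and its Fourier series converges absolutely. At every point it is at least
\[
1-\sum_{u\ne0}|\hat f(u)|^k\ge1-2^{-(k-2)}\Delta>0.
\]
This convolution vanishes outside $X_{kt}$. Hence $kt\,\cB_0+\Z^n=\R^n$. Since $kt\le C_1\lambda^2\le W$, the proof is complete.
\end{proof}

\section{An Analysis of Spindles without Integer Points.}\label{sec:spindle}

\begin{proposition}\label{prop:spindle}
Let $W\ge C_1\ell(A)$ and $R:=600W^2$. If $x\in\R^n$ satisfies $\widehat{\cS}(x)\cap\Z^n=\{0\}$, then
\[
\alpha^\top x\le\Delta^\alpha(A)+nR\,\chi^\alpha(A)\qquad\text{for all }\alpha\in\R^n.
\]
\end{proposition}

\begin{proof}
We use induction on $n$ with $W$ fixed; the argument also covers $n=1$. After negating rows and deleting zero rows, we may assume that $y:=Ax\ge0$ and that all rows are non-zero. Abbreviate
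\[
\cS:=\cS(x),\qquad\cP:=\widehat{\cS}(x)=\{v:0\le Av\le\lceil y\rceil\},\qquad D:=\Delta^\alpha(A),\qquad\chi:=\chi^\alpha(A).
\]
Suppose that $x'\in\cP$ lies in a flat $F\ne\R^n$, and let $u\in\Z^n\setminus\{0\}$. The induction hypothesis for $A|_F$ and Lemma~\ref{lem:restrict}(b) give
\begin{align}
\alpha^\top x'&\le D+(n-1)R\chi,\label{eq:ih1}\\
\alpha^\top x'&\le\|u\|_A\,D+(n-1)R\chi\qquad\text{if }F\subseteq u^\perp.\label{eq:ih2}
\end{align}
Both inequalities are trivial if $F=\{0\}$.

\medskip\noindent\emph{Step 1: narrow rows.}
Suppose that $y_i\le R$ for some $i$. Write $x=\sum_j\lambda_jg_j$ with $\lambda_j>0$ and circuits $g_j\in\cC(x)$. Let $x'$ be the sum of the terms with $a_i^\top g_j=0$. By \eqref{eq:chi},
\[
\alpha^\top(x-x')\le\chi\sum_j\lambda_j\,a_i^\top g_j=\chi y_i\le R\chi.
\]
Since $x'\in\cP$ lies in the flat $a_i^\perp$, inequality \eqref{eq:ih1} finishes the proof.

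From now on, $y>R\one$. Then
\begin{equation}\label{eq:PS}
\cP\subseteq(1+1/R)\,\cS.
\end{equation}

\medskip\noindent\emph{Step 2: a thin direction.}
The origin-symmetric body $\cS_0:=\cS-x/2=\{v:|Av|\le y/2\}$ contains $\frac R2\cK(A)$. Therefore
\begin{equation}\label{eq:normwidth}
\|r\|_A\le w^r(\cS)/R\qquad\text{for all }r\in\R^n.
\end{equation}
The only integer point of $\cS$ is $0$, and it lies on the boundary. So $x/2+t\cS_0$ is lattice-free for $0\le t<1$. Lemma~\ref{lem:cover}, applied to $\frac12\cS_0$, gives a primitive $u\in\Z^n$ with
\[
\omega:=w^u(\cS)<4W,\qquad\text{and hence}\qquad\|u\|_A<4W/R\le1/150.
\]
We choose its sign so that $u^\top x\ge0$. On the body $x/2+\frac45\cS_0$, the form $u$ takes exactly the values in
\[
J:=\bigl[\tfrac12u^\top x-\tfrac25\omega,\ \tfrac12u^\top x+\tfrac25\omega\bigr].
\]

\medskip\noindent\emph{Step 3: the interval $J$ contains an integer.}
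Choose $p\in x/2+\frac45\cS_0$ with $u^\top p\in\Z$. The set $p+(\frac1{10}\cS_0\cap u^\perp)$ is lattice-free. On the other hand, the hyperplane $p+u^\perp$ contains integer points, because $u$ is primitive. In particular, $n\ge2$. We have $\Delta(A|_{u^\perp})\le\Delta(A)$ by Lemma~\ref{lem:restrict}(a), and $\frac1{10}\cS_0\cap u^\perp\supseteq W\cK(A|_{u^\perp})$. So Lemma~\ref{lem:cover} applies inside $u^\perp$. It gives a non-zero linear form on $u^\perp$ that is integral on $u^\perp\cap\Z^n$ and less than $10W$ on $\cS_0\cap u^\perp$.

This form is the restriction of some $u_0\in\Z^n$. By the Hahn--Banach theorem, one of its extensions $u_0+tu$, $t\in\R$, is less than $10W$ on all of $\cS_0$. Rounding $t$ to a nearest integer, we obtain a vector $u'\in\Z^n$ that is linearly independent of $u$ and satisfies
\[
w^{u'}(\cS)<20W+\omega/2<22W.
\]

Let $g$ be a circuit with $u^\top g\ne0$. The integer vector $(u'^\top g)\,u-(u^\top g)\,u'$ is non-zero and orthogonal to $g$. Lemma~\ref{lem:restrict}(c) and \eqref{eq:normwidth} yield
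\[
|\alpha^\top g|\le\frac{22W}{R}\bigl(|u^\top g|+|u'^\top g|\bigr)D.
\]
Decompose $x$ by Lemma~\ref{lem:remove}. Using \eqref{eq:variation} for $r=u$ and $r=u'$, and \eqref{eq:ih2} for the remainder, we get
\[
\alpha^\top x\le\frac{22W(4W+22W)+4W}{R}\,D+(n-1)R\chi\le D+(n-1)R\chi.
\]

\medskip\noindent\emph{Step 4: the interval $J$ contains no integer.}
Now $J$ has length less than $1$, so $\omega<\frac54$. Its midpoint is non-negative and $0\notin J$, so its left endpoint is positive. Hence the minimum of $u$ on $\cS$ exceeds $-\omega/10>-\frac18$. Since $0,x\in\cS$, and by \eqref{eq:PS}, we obtain
\begin{equation}\label{eq:range}
0\le u^\top x<\tfrac54\qquad\text{and}\qquad u^\top p\ge-\tfrac17\quad\text{for all }p\in\cP.
\end{equation}
The polytope $\cP$ is defined by the rows of $A$ and $-A$ with integral right hand sides. Apply Lemma~\ref{lem:slice} to $\cP$, $\alpha$, $u$, and $k=0$, and let $v$ be the resulting point.

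Suppose first that $v\notin\Z^n$. Then $\alpha^\top x\le\alpha^\top v+\frac58D$. The spindle $\cS(v)\subseteq\cP$ is symmetric about a point of $u^\perp$, so $w^u(\cS(v))\le\frac27$ by \eqref{eq:range}. Decompose $v$ by Lemma~\ref{lem:remove}. Each circuit $g_j$ that occurs satisfies $|\alpha^\top g_j|\le D\le D\,|u^\top g_j|$. Thus \eqref{eq:variation} and \eqref{eq:ih2} give
\[
\alpha^\top x\le\bigl(\tfrac58+\tfrac27+\tfrac1{150}\bigr)D+(n-1)R\chi\le D+(n-1)R\chi.
\]

Suppose now that $v\in\Z^n$. Then $v=0$, and
\begin{equation}\label{eq:slope}
\alpha^\top p\le D\,|u^\top p|\qquad\text{for all }p\in\cP.
\end{equation}
If $u^\top x\le1$, then $\alpha^\top x\le D$, as required. If $u^\top x>1$, then we can apply Lemma~\ref{lem:slice} to $\cP$, $-\alpha$, $u$, and $k=1$. The resulting point $v'$ is non-zero, and hence not integral. Taking $p=0$ in that lemma gives $\alpha^\top v'\le D/2$. Let $\rho:=R/(R+1)$. By \eqref{eq:PS} we have $\rho v'\in\cS$, and by symmetry $x-\rho v'\in\cS$. Moreover, $0<u^\top(x-\rho v')<\frac14+\frac1R$. By \eqref{eq:slope},
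\[
\alpha^\top x=\alpha^\top(x-\rho v')+\rho\,\alpha^\top v'\le\bigl(\tfrac14+\tfrac1R+\tfrac12\bigr)D\le D.\qedhere
\]
\end{proof}

\section{Proof of Theorems \ref{thm:forms} and \ref{thm:prox}.}\label{sec:proxproof}

We first remove the rounding from Proposition~\ref{prop:spindle}.

\begin{lemma}\label{lem:real}
If $\cS(x)\cap\Z^n=\{0\}$, then $|\alpha^\top x|\le\Delta^\alpha(A)+Cn\,\ell(A)^2\chi^\alpha(A)$ for all $\alpha\in\R^n$.
\end{lemma}

\begin{proof}
We may assume that $Ax\ge0$ and $\alpha^\top x\ge0$. Maximize $\alpha^\top v$ over the polytope
\[
\mathcal{Q}:=\{v:0\le Av\le\lfloor Ax\rfloor\}\subseteq\cS(x).
\]
Let $B$ be an optimal basis, formed from rows of $A$ and $-A$, and let $x'$ be its vertex. Then $\alpha^\top=\pi^\top B$ with $0\le\pi\le\chi^\alpha(A)\one$. The point $x$ violates each constraint of $\mathcal{Q}$ by less than $1$, so $B(x-x')\le\one$. It follows that $\alpha^\top x\le\alpha^\top x'+n\chi^\alpha(A)$.

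Since $\widehat{\cS}(x')\subseteq\mathcal{Q}$, Proposition~\ref{prop:spindle} applies to $x'$ with $W=C_1\ell(A)$. This proves the claim for any $C\ge600C_1^2+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forms}]
Choose an optimal solution $z^*$ of $\IP(A,b,c)$ that minimizes $\|A(x^*-z^*)\|_1$. Suppose that $\cS(x^*-z^*)$ contains an integer vector $v\ne0$. Each entry of $A(z^*+v)$ and of $A(x^*-v)$ lies between the corresponding entries of $Az^*$ and $Ax^*$. So both $z^*+v$ and $x^*-v$ belong to $\cP(A,b)$. The optimality of $x^*$ gives $c^\top v\ge0$, and hence $z^*+v$ is an optimal integer solution. But
\[
\|A(x^*-z^*-v)\|_1=\|A(x^*-z^*)\|_1-\|Av\|_1,
\]
which contradicts the choice of $z^*$. Thus Lemma~\ref{lem:real} applies to $x^*-z^*$.
\end{proof}

Theorem~\ref{thm:prox} follows by letting $\alpha$ run through the standard unit vectors, for which $\Delta^\alpha(A)\le\Delta_{n-1}(A)$ and $\chi^\alpha(A)\le\chi(A)$.

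\begin{remark}
A Graver basis element $h$ of $A$ satisfies $\cS(h)\cap\Z^n=\{0,h\}$. Applying Lemma~\ref{lem:real} to $th$ and letting $t\uparrow1$ gives
\[
|\alpha^\top h|\le\Delta^\alpha(A)+Cn\,\ell(A)^2\chi^\alpha(A).
\]
Without the second term, this is the weak Hilbert basis conjecture of \cite{HKW}; see the discussion in \cite{KX}.\hfill$\diamond$
\end{remark}

\section{Proof of Theorem \ref{thm:flat}.}\label{sec:flatproof}

The \emph{slack} of row $i$ at $x$ is $b_i-a_i^\top x$. For a non-empty polyhedron $\cP(A,b)$, put
\[
s(A,b):=\min_i\ \sup_{x\in\cP(A,b)}(b_i-a_i^\top x).
\]
This number is at least the facet width, so it suffices to bound it. We begin by comparing slacks with the width in an integer direction; a comparison of this kind appears in \cite{HKW}.

\begin{lemma}\label{lem:tip}
Let $\cP=\cP(A,b)$ be a non-empty polytope, let $u\in\Z^n\setminus\{0\}$, and let $t_0:=\min_{x\in\cP}u^\top x$. There are a row index $j$ and an integer $d$ with $1\le d\le\Delta(A)$ such that
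\[
b_j-a_j^\top x\le d\,(u^\top x-t_0)\qquad\text{for all }x\in\cP,
\]
and such that $dt_0\in\Z$ if $b$ is integral. In particular, $s(A,b)\le\Delta(A)\,w^u(\cP)$.
\end{lemma}

\begin{proof}
Let $A_I$ be an optimal basis for maximizing $-u^\top x$, and let $d:=|\det A_I|$. Then $-u=A_I^\top\pi$, where $d\pi$ is non-negative, integral, and non-zero. We have $t_0=-\pi^\top b_I$ and $u^\top x-t_0=\pi^\top(b_I-A_Ix)$. Any $j\in I$ with $\pi_j>0$ has $\pi_j\ge1/d$ and is as required.
\end{proof}

Next we record how $s$ behaves under slicing. Let $n\ge2$, let $u$ be primitive, and let $[t_0,t_1]$ be its range on the polytope $\cP=\cP(A,b)$, with $t_0<t_1$. Suppose that an integer $k\in[t_0,t_1]$ has distance at least $\theta(t_1-t_0)$ from both endpoints, where $\theta>0$. Pick $z\in\Z^n$ with $u^\top z=k$. Translation by $-z$ identifies the slice $\cP\cap\{u^\top x=k\}$ with $\cP(A|_{u^\perp},b-Az)$, and
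\begin{equation}\label{eq:sliceslack}
s(A|_{u^\perp},b-Az)\ge\theta\,s(A,b).
\end{equation}
Indeed, join any $p\in\cP$ to a point of $\cP$ at which $u$ attains its extreme value on the other side of the hyperplane. This segment meets the slice in a convex combination in which $p$ has weight at least $\theta$. Since slacks are affine and non-negative on $\cP$, inequality \eqref{eq:sliceslack} follows.

\begin{lemma}\label{lem:approx}
Let $W\ge C_1\ell(A)$ and $b\in\R^m$. If $\cP(A,b)$ is a non-empty polytope with $s(A,b)\ge3\Delta(A)$, then $\cP(A,b+3W\one)$ contains an integer point.
\end{lemma}

\begin{proof}
We use induction on $n$. Suppose that $\cP(A,b+3W\one)$ is lattice-free. It contains a translate of $3W\cK(A)$, so Lemma~\ref{lem:cover} gives a primitive $u$ with $\|u\|_A<\frac13$. By Lemma~\ref{lem:tip}, the range of $u$ on $\cP(A,b)$ has length at least $3$. Its middle third therefore contains an integer $k$. If $n=1$, then the corresponding slice is an integer point. If $n\ge2$, then \eqref{eq:sliceslack} and Lemma~\ref{lem:restrict}(a) give
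\[
s(A|_{u^\perp},b-Az)\ge\Delta(A)\ge3\Delta(A|_{u^\perp}),
\]
and the induction hypothesis yields an integer point of $\cP(A,b+3W\one)$ on the hyperplane $u^\top x=k$. Both cases are contradictory.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Write $\cP=\cP(A,b)$, $\Delta=\Delta(A)$, and $W=C_1\ell(A)$. We prove that
\begin{equation}\label{eq:goal}
s(A,b)\le\max\{\Delta-2,\ 100(n+1)W\}.
\end{equation}
This suffices. If the second term is the larger one, then $\Delta=O(n\log^2(2n\Delta))=O(n\sqrt{n\Delta})$. Hence $\Delta=O(n^3)$ and $W=O(\log^2(2n))$.

Suppose that \eqref{eq:goal} fails. Then each row has a point of $\cP$ at which its slack exceeds the right hand side of \eqref{eq:goal}. Adding the constraints $-Ax\le N\one$ for a large integer $N$ preserves this property, also for the new rows, and does not change $\Delta$. So we may assume that $\cP$ is a polytope. Put $s:=s(A,b)$.

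\medskip\noindent\emph{Step 1: a short direction.}
Given at most $n+1$ rows, average points of $\cP$ that maximize their respective slacks. At the average, each of these rows has slack at least $s/(n+1)$. By Helly's theorem, there is a point $x_0\in\cP$ at which all rows have slack at least $s/(n+1)>100W$. Thus $x_0+100W\cK(A)\subseteq\cP$, and Lemma~\ref{lem:cover} gives a primitive $u$ with $\|u\|_A<\frac1{100}$.

We can complete $u^\top$ to an invertible integral matrix using $n-1$ rows of $A$. The determinant of this matrix is at most $\|u\|_A\Delta$ in absolute value. Hence $\Delta>100$, and
\begin{equation}\label{eq:s}
s>\Delta-2>0.98\,\Delta.
\end{equation}
Let $[t_0,t_1]$ be the range of $u$ on $\cP$, and let $\omega:=t_1-t_0>0$.

\medskip\noindent\emph{Step 2: the interval $[t_0+\frac\omega{10},\,t_1-\frac\omega{10}]$ contains no integer.}
Suppose that it contains an integer $k$. For $n=1$ this gives an integer point of $\cP$, so let $n\ge2$. Put $b':=b-3W\one$. For $p\in\cP$,
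\[
b'-A\bigl(\tfrac{19}{20}p+\tfrac1{20}x_0\bigr)\ge\tfrac{19}{20}(b-Ap).
\]
Therefore $\frac{19}{20}\cP+\frac1{20}x_0\subseteq\cP(A,b')\subseteq\cP$, and $s(A,b')\ge\frac{19}{20}s$. The range of $u$ on $\cP(A,b')$ has length at most $\omega$ and contains $[t_0+\frac\omega{20},t_1-\frac\omega{20}]$. So \eqref{eq:sliceslack} applies to $\cP(A,b')$ with $\theta=\frac1{20}$. Together with \eqref{eq:s} and Lemma~\ref{lem:restrict}(a), it gives
\[
s(A|_{u^\perp},b'-Az)\ge\tfrac{19}{400}\cdot0.98\,\Delta>\tfrac3{100}\Delta\ge3\Delta(A|_{u^\perp}).
\]
Lemma~\ref{lem:approx}, applied to this slice, produces an integer point of $\cP(A,b'+3W\one)=\cP$. This contradiction proves the claim. In particular, $\omega<\frac54$.

\medskip\noindent\emph{Step 3: the interval $[t_0,t_1]$ contains no integer.}
Suppose that it contains an integer $k$. By Step 2, after replacing $u$ with $-u$ if necessary, we have $k-t_0<\omega/10<\frac18$. Let $j$ be the row given by Lemma~\ref{lem:tip}. Its slack is less than $\Delta/8$ on $\cP\cap\{u^\top x=k\}$.

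Apply Lemma~\ref{lem:slice} with $\alpha=-a_j$, for which $\Delta^\alpha(A)\le\Delta$. The resulting point $v$ is not integral, because $\cP$ is lattice-free. So every $p\in\cP$ satisfies
\[
b_j-a_j^\top p\le b_j-a_j^\top v+\tfrac12\Delta\,\omega<\bigl(\tfrac18+\tfrac58\bigr)\Delta.
\]
This contradicts \eqref{eq:s}.

\medskip\noindent\emph{Step 4: conclusion.}
We now have $k<t_0<t_1<k+1$ for some integer $k$. Let $j$ and $d$ be given by Lemma~\ref{lem:tip}. Then $t_0\ge k+1/d$, and the same lemma for $-u$ gives $t_1\le k+1-1/\Delta$. Hence
\[
s\le d\,(t_1-t_0)\le d\Bigl(1-\frac1\Delta\Bigr)-1\le\Delta-2.
\]
This contradicts \eqref{eq:s} and proves \eqref{eq:goal}.
\end{proof}

\section{Lower Bounds.}\label{sec:lower}

The first example adds a non-unit coefficient to the classical chain example for the bound of Cook et al.; see \cite[Section 17.2]{Sch}.

\begin{example}
Let $n\ge2$, let $D\ge1$ be an integer, and let $0<\eta\le1$. Maximize $x_n$ subject to
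\[
Dx_1\le D-\eta,\qquad x_2-Dx_1\le1-\eta,\qquad x_j-x_{j-1}\le1-\eta\quad(3\le j\le n).
\]
The matrix $A$ is square, with $\delta(A)=\Delta_n(A)=\Delta_{n-1}(A)=D$ and $\chi(A)=1$. The objective is the sum of the rows. Hence the linear optimum satisfies all constraints with equality, and $x_n^*=D+n-1-n\eta$. Every feasible integer point satisfies $Ax\le0$, so $z^*=0$ is the only integer optimum. Thus
\[
\|x^*-z^*\|_\infty\ge\Delta_{n-1}(A)+(n-1)\chi(A)-n\eta.
\]
Letting $\eta\to0$ shows that Theorem~\ref{thm:prox} is tight for all $n\ge2$ and $D$, up to the factor $O(\ell(A)^2)$ in its second term. For $\eta=1$, the right hand side is integral and the distance is $D-1$. So the factor in Corollary~\ref{cor:generic} cannot be replaced by a constant below $1$.\hfill$\diamond$
\end{example}

The second example is the standard one for facet width.

\begin{example}
For an integer $D\ge3$, consider the simplex
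\[
x_1,\dots,x_{n-1}\ge0,\qquad Dx_n-(x_1+\dots+x_{n-1})\ge1,\qquad Dx_n\le D-1.
\]
All $n\times n$ minors equal $\pm D$. The simplex is lattice-free, because $1/D\le x_n\le1-1/D$ on it. Its $n+1$ slacks always sum to $D-2$, so its width is $D-2$ in the direction of every row. Hence the first term in Theorem~\ref{thm:flat} cannot be decreased.\hfill$\diamond$
\end{example}

\end{document}
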